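# A Short Proof of Design-Based Confidence Sequences for Multi-arm Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Ham, Bojinov, Lindon and Tingley (2023) give asymptotic confidence sequences for arm means and their differences in a bandit whose rewards are arbitrary bounded sequences. Their proof, like later proofs of related results, combines Strassen's strong approximation, a Gaussian mixture martingale and a consistency theorem for the variance estimator. We give a proof that needs none of the three. It uses Ville's inequality, a union bound and the estimate $e^x\le 1+x+x^2$. The conclusion is stronger: we exhibit an exact confidence sequence that almost surely coincides with the asymptotic one from some time on. The proof also allows assignment probabilities that tend to zero. Some control of these probabilities is necessary, as we show by example. We also show that the accompanying fixed-time interval needs an additional hypothesis, and prove it under one.

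## 1 Introduction

A bandit algorithm assigns treatments according to the rewards it has already seen. Its user often wants to know how well each arm performed, and to stop once the answer is clear. Adaptive assignment and data-dependent stopping both obstruct classical inference.

Ham, Bojinov, Lindon and Tingley (2023), henceforth HBLT, address this problem by holding the potential rewards fixed and using only the randomness of the assignments. They consider confidence *intervals* at a fixed horizon and confidence *sequences*, which cover at all times simultaneously. We take as their main result the asymptotic confidence sequence of their Theorem 4.2. Its proof couples the estimation error to a Gaussian process, derives a boundary for that process, and replaces the true variance by an estimate.

Our proof starts from the order of the boundary. If $S_t$ is the estimated cumulative variance, the HBLT boundary for the cumulative error has order $\sqrt{S_t\log S_t}$. An elementary supermartingale gives an exact boundary of the smaller order $\sqrt{S_t}\log\log S_t$. The maximum of the two is therefore exact, and it equals the HBLT boundary once $S_t$ is large. The same supermartingale shows that $S_t$ does become large.

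Section 2 gives the setting, and Section 3 briefly treats fixed-time intervals. Section 4 states the main results, Section 5 adds contexts, and Section 6 discusses earlier work. **The complete proof of the main theorem is in Appendices A and B.** The only result it quotes is Ville's inequality.

## 2 Setup: Estimands and Estimators

### 2.1 The Design-Based Framework

There are $K\ge2$ arms and fixed potential rewards $Y_t(w)$, for $t\ge1$ and $w\in\{0,\dots,K-1\}$. At time $t$ the agent draws an arm $W_t$ and observes $Y_t=Y_t(W_t)$. Let $\mathcal F_t$ be the history through time $t$, and write
$$E_{t-1}[\,\cdot\,]=E[\,\cdot\mid\mathcal F_{t-1}],\qquad p_t(w)=\Pr(W_t=w\mid\mathcal F_{t-1}).$$
Throughout, $\alpha\in(0,1)$.

**Assumption 1 (Probabilistic assignment).** $0<p_t(w)<1$ for all $t$ and $w$.

**Assumption 2 (Bounded rewards).** $|Y_t(w)|\le M$ for all $t$ and $w$. Without loss of generality, $M\ge1$.

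### 2.2 Estimands and Estimation

The targets are the running mean $Q_t(w)=t^{-1}\sum_{j\le t}Y_j(w)$ and the difference $\tau_t(w,w')=Q_t(w)-Q_t(w')$ for $w\ne w'$. Put $\hat\tau_j(w)=\mathbf 1\{W_j=w\}Y_j/p_j(w)$. The following notation treats both targets at once.

| Target $\theta_t$ | $\mu_j$ | $Z_j$ | $s_j$ |
|---|---|---|---|
| $Q_t(w)$ | $Y_j(w)$ | $\hat\tau_j(w)$ | $(1-p_j(w))Z_j^2$ |
| $\tau_t(w,w')$ | $Y_j(w)-Y_j(w')$ | $\hat\tau_j(w)-\hat\tau_j(w')$ | $Z_j^2$ |

The HBLT point and variance estimators are
$$\hat\theta_t=\frac1t\sum_{j\le t}Z_j,\qquad S_t=\sum_{j\le t}s_j .$$
In the second row this uses $Z_j^2=\hat\tau_j(w)^2+\hat\tau_j(w')^2$, which holds because only one arm is drawn.

Set $\xi_j=Z_j-\mu_j$, $\sigma_j^2=E_{j-1}\xi_j^2$ and $v_j=E_{j-1}s_j$, and define
$$U_t=\sum_{j\le t}\xi_j=t(\hat\theta_t-\theta_t),\qquad A_t=\sum_{j\le t}\sigma_j^2,\qquad B_t=\sum_{j\le t}v_j .$$
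Finally, let $\pi_t$ be the smallest probability given, up to time $t$, to an arm appearing in the target. Put $m_t=3M/\pi_t$. This sequence is nondecreasing, is at least $3$, and $m_t$ is $\mathcal F_{t-1}$-measurable.

**Lemma 2.1 (Moments and ranges).** *Under Assumptions 1 and 2, for every $j$,*
$$E_{j-1}\xi_j=0,\qquad \sigma_j^2\le v_j,\qquad |\xi_j|\le m_j,\qquad 0\le s_j\le m_j^2 .$$

The proof is in Appendix A.

## 3 Confidence Intervals

Theorem 3.1 of HBLT asserts that $\hat\theta_T\pm z\sqrt{S_T}/T$ is asymptotically valid under Assumptions 1 and 2, where $z$ is the $1-\alpha/2$ standard normal quantile. This is false without a further condition. Appendix C.1 gives a design, with constant rewards and probabilities bounded away from zero and one, whose coverage along a sequence of horizons is arbitrarily close to $(1-\alpha)^2$. The usual variance stability condition repairs the statement.

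**Proposition 3.1 (Fixed-time interval).** *Suppose Assumptions 1 and 2 hold, $\pi_t\ge\epsilon$ for all $t$ and some constant $\epsilon>0$, and $A_T/b_T\to1$ in probability for some constants $b_T\to\infty$. Then*
$$\liminf_{T\to\infty}\Pr\big(|\hat\theta_T-\theta_T|\le z\sqrt{S_T}/T\big)\ge1-\alpha .$$

The proof is in Appendix C.2. Nothing in Section 4 uses this proposition or its stability condition.

## 4 Confidence Sequences

We call $(\hat\theta_t\pm V_t)$ an *exact* $(1-\alpha)$ confidence sequence if
$$\Pr\big(|\hat\theta_t-\theta_t|\le V_t\text{ for all }t\ge1\big)\ge1-\alpha .$$
Coverage at every data-dependent stopping time follows. Limits in $t$ refer to the unstopped experiment.

### 4.1 An Exact Confidence Sequence

Let $R_t=2^{k_t}$ be the smallest power of two that is at least $\max\{6m_t,\sqrt{S_t}\}$. Define
$$\ell_t=4+\log\frac{2k_t(k_t+1)}{\alpha},\qquad C_t=\frac{R_t\ell_t}{t}.$$

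**Theorem 4.1 (Exact sequence).** *Under Assumptions 1 and 2, with probability at least $1-\alpha$,*
$$\frac{|U_t|}{R_t}+\frac{B_t}{R_t^2}\le\ell_t\qquad\text{for all }t\ge1. \tag{1}$$
*In particular, $(\hat\theta_t\pm C_t)$ is an exact $(1-\alpha)$ confidence sequence for $\theta_t$.*

The first term of (1) controls the error. The second will force the estimated variance to grow. Computing $C_t$ requires $M$, but no advance lower bound on the probabilities.

### 4.2 The Asymptotic Confidence Sequence

HBLT use the following definition, due to Waudby-Smith et al. (2024).

**Definition 4.1.** $(\hat\theta_t\pm V_t)$ is an *asymptotic* $(1-\alpha)$ confidence sequence if some exact $(1-\alpha)$ confidence sequence $(\hat\theta_t\pm\tilde V_t)$ satisfies $\tilde V_t/V_t\to1$ almost surely.

**Assumption 3 (Non-vanishing variance).** $A_t\to\infty$ almost surely.

For a fixed $\eta>0$, their half-width is
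$$D_t=\frac1t\sqrt{\frac{S_t\eta^2+1}{\eta^2}\,\log\frac{S_t\eta^2+1}{\alpha^2}} .$$

HBLT describe their assignment probabilities as bounded away from zero and one, although their displayed assumption is only the pointwise Assumption 1. Their proof uses the uniform version to bound the conditional variances, and the companion paper (Ham et al., 2026, Assumption 2.1) states it explicitly. Example 1 below shows that the pointwise version is not enough. We need only a lower bound, which may be random and may even decay.

**Theorem 4.2 (Asymptotic sequence).** *Suppose Assumptions 1–3 hold and $\inf_t\pi_t>0$ almost surely. More generally, suppose Assumptions 1 and 2 hold and*
$$\frac{B_t}{m_t^2\log\log m_t}\to\infty\quad\text{almost surely.} \tag{2}$$
*Then, for either target and every $\eta>0$, $(\hat\theta_t\pm D_t)$ is an asymptotic $(1-\alpha)$ confidence sequence for $\theta_t$. Moreover, $\tilde V_t=\max\{C_t,D_t\}$ gives an exact $(1-\alpha)$ confidence sequence, and almost surely $\tilde V_t=D_t$ for all large $t$.*

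The first set of hypotheses implies (2), because $m_t$ is then bounded and $B_t\ge A_t\to\infty$. Condition (2) also holds if $\liminf_t B_t/t>0$ and $\pi_t\ge ct^{-a}$ for some $c>0$ and $a<1/2$. Both theorems are proved in Appendix B.

**Example 1 (Decaying probabilities).** Take $K=3$ and let every reward equal $1$. Draw arm $0$ with probability $ct^{-a}$, where $0<c<1$ and $a\ge0$, and split the remaining probability equally. Assumptions 1–3 hold for every arm and every pair. Consider the target $Q_t(0)=1$.

If $a<1$, then $B_t\asymp t^{1+a}$ and $m_t^2\asymp t^{2a}$, so Theorem 4.2 applies.

If $a>1$, choose $c$ with $c\sum_t t^{-a}<1-\alpha$. With probability greater than $\alpha$, arm $0$ is never drawn. On that event $\hat\theta_t=S_t=0$ and $D_t\to0$. Any $\tilde V_t$ with $\tilde V_t/D_t\to1$ then eventually misses the target, so the conclusion of the theorem fails.

Definition 4.1 concerns only the limit. Changing $\alpha$ or $\eta$ multiplies $D_t$ by a factor tending to one when $S_t\to\infty$, and our proof applies equally to any positive constant multiple of $D_t$. The time after which $\tilde V_t=D_t$ can be very large. Like the original theorem, ours makes no claim about the coverage of $D_t$ at early times.

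## 5 Contextual Bandits

Enlarge $\mathcal F_{t-1}$ to include a context $X_t$, and let $\hat Y_t$ be a uniformly bounded, $\mathcal F_{t-1}$-measurable prediction of the reward. Replacing each $Y_t(w)$ by $Y_t(w)-\hat Y_t$ leaves $\tau_t(w,w')$ unchanged. Our proofs use only that the potential rewards at time $t$ are bounded and $\mathcal F_{t-1}$-measurable. This gives the confidence sequence part of HBLT's Theorem 5.1.

**Corollary 5.1.** *Theorems 4.1 and 4.2 hold for $\tau_t(w,w')$ when all quantities, including those in the hypotheses, are computed from the residuals $Y_t(w)-\hat Y_t$.*

## 6 Comparison with Related Work

**Proofs by strong approximation.** HBLT follow Waudby-Smith et al. (2024), who combine the martingale approximation of Strassen (1967) with the normal mixture of Robbins (1970). The design-based results of Liang and Bojinov (2024), Molitor and Gold (2025), Ham et al. (2026) and Lindon and Kallus (2026) take the same route, and we know of no earlier proof of Theorem 4.2 that avoids it. Liang and Bojinov allow a probability floor that decays more slowly than $t^{-1/4}$. With linearly growing variance, (2) allows every exponent below $1/2$.

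Ge and Liu (2026) strengthen Definition 4.1 by requiring the exact intervals eventually to lie inside the asymptotic ones. Theorem 4.2 meets this requirement too. Both they and Waudby-Smith et al. note that coverage at late times alone does not identify the nominal level.

**Exact bounds.** The closest antecedents of Theorem 4.1 are the empirical Bernstein sequences of Howard et al. (2021, Theorem 4 and Section 4.2) and Waudby-Smith et al. (2022, Proposition 3). They achieve iterated-logarithm rates with much better constants, and the latter also needs no known probability floor. Our supermartingale is a crude relative of those of Freedman (1975), Delyon (2009) and Fan, Grama and Liu (2015). The union bound over geometric scales goes back to Darling and Robbins (1967), and is called stitching by Howard et al.

These techniques are not new. Our contribution is to observe that a crude exact bound suffices for Theorem 4.2, and to obtain the error bound and the growth of $S_t$ from the single inequality (1). One could instead quote a martingale law of the iterated logarithm (Stout, 1970) together with Lévy's conditional Borel–Cantelli lemma. Inequality (1) replaces both.

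**Fixed horizons.** The failure of normality under adaptive designs is well known (Zhang, Janson and Murphy, 2020; Bibaut and Kallus, 2024), and Appendix C.1 adapts the familiar two-stage construction. Proposition 3.1 is an instance of the martingale central limit theorem (Brown, 1971), and we include the classical argument for completeness. Sengupta et al. (2025) and Li and Zhao (2026) develop design-based limit theorems under stability conditions.

## Appendix A Proof of Lemma 2.1

Given $\mathcal F_{j-1}$, the variable $\hat\tau_j(w)$ equals $Y_j(w)/p_j(w)$ with probability $p_j(w)$, and is zero otherwise. Hence $E_{j-1}Z_j=\mu_j$ for both targets.

For one arm, $\sigma_j^2=(1-p_j(w))Y_j(w)^2/p_j(w)=v_j$. For a difference, $\sigma_j^2\le E_{j-1}Z_j^2=v_j$. The range bounds follow from $|Z_j|\le M/\pi_j$ and $|\mu_j|\le2M$. ∎

## Appendix B Proof of Theorems 4.1 and 4.2

We use Ville's inequality (Ville, 1939): a nonnegative supermartingale $(L_t)$ with $L_0=1$ satisfies $\Pr(\sup_tL_t\ge c)\le1/c$ for every $c>0$.

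**Step 1: A supermartingale.** For $\lambda\in\mathbb R$, set $L_0(\lambda)=1$ and
$$L_t(\lambda)=\mathbf 1\{6|\lambda|m_t\le1\}\,\exp\{\lambda U_t+\lambda^2(B_t-4S_t)\}.$$
The event $\{6|\lambda|m_t\le1\}$ belongs to $\mathcal F_{t-1}$, and off it $L_t=0$. On it, since $m_t$ is nondecreasing,
$$L_t=L_{t-1}\,e^{x+\lambda^2v_t},\qquad x=\lambda\xi_t-4\lambda^2s_t .$$
On the same event, Lemma 2.1 gives $x\le1$ and $32\lambda^2s_t\le1$. Therefore
$$x^2\le2\lambda^2\xi_t^2+32\lambda^4s_t^2\le2\lambda^2\xi_t^2+\lambda^2s_t .$$
Since $e^x\le1+x+x^2$ for $x\le1$, and $E_{t-1}\xi_t^2\le v_t$,
$$E_{t-1}e^x\le1-4\lambda^2v_t+2\lambda^2v_t+\lambda^2v_t=1-\lambda^2v_t\le e^{-\lambda^2v_t}.$$
Thus $L_t(\lambda)$ is a nonnegative supermartingale.

**Step 2: A union bound.** For each $k\ge1$, apply Ville's inequality to $L_t(2^{-k})$ and $L_t(-2^{-k})$ with $c=2k(k+1)/\alpha$. The failure probabilities sum to at most $\sum_k\alpha/(k(k+1))=\alpha$. So with probability at least $1-\alpha$, simultaneously for all $t$ and $k$ with $2^k\ge6m_t$,
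$$\frac{|U_t|}{2^k}+\frac{B_t}{4^k}\le\frac{4S_t}{4^k}+\log\frac{2k(k+1)}{\alpha}.$$
Taking $k=k_t$, for which $S_t\le4^{k_t}$, gives (1). This proves Theorem 4.1.

**Step 3: Comparing the widths.** Assume (2), and work on the event (1), where $B_t\le R_t^2\ell_t$. The right side is a function of $k_t$ alone, and $B_t\to\infty$ by (2). Hence $R_t\to\infty$.

At any time when $\sqrt{S_t}\le6m_t$, we have $R_t<12m_t$, and so
$$B_t\le R_t^2\ell_t\le c_\alpha\,m_t^2\log\log m_t$$
for a constant $c_\alpha$. By (2) there are only finitely many such times. The definition of $R_t$ now gives
$$R_t<2\sqrt{S_t}\ \text{ for all large }t,\qquad\text{and hence}\qquad S_t\to\infty. \tag{3}$$
Statement (3) does not involve $\alpha$, and it has probability at least $1-\alpha$ for every $\alpha$. It therefore holds almost surely. Consequently, almost surely,
$$tC_t=O\big(\sqrt{S_t}\,\log\log S_t\big),\qquad tD_t\sim\sqrt{S_t\log S_t},$$
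so $C_t/D_t\to0$.

The sequence with half-width $\tilde V_t=\max\{C_t,D_t\}$ is exact because $\tilde V_t\ge C_t$. Almost surely, $\tilde V_t=D_t$ for all large $t$. This proves Theorem 4.2. ∎

## Appendix C Fixed-Time Intervals

### C.1 Failure Without Variance Stability

Let $K=2$, let all rewards equal $1$, and take the target $Q_T(1)$ with $T=2n$. Fix $\epsilon\in(0,1/2)$. Use $p_t(1)=1/2$ for the first $n$ rounds. For the remaining $n$ rounds, use $p_t(1)=1-\epsilon$ if $|U_n|>z\sqrt n$, and $p_t(1)=\epsilon$ otherwise.

A round with probability $p$ has $\sigma_j^2=v_j=(1-p)/p$. Given the first half, the rounds of the second half are i.i.d. The ordinary central limit theorem and law of large numbers therefore give
$$\frac{U_T}{\sqrt{S_T}}\ \Rightarrow\ \frac{G_1+\sqrt r\,G_2}{\sqrt{1+r}},\qquad r=\begin{cases}\epsilon/(1-\epsilon),&|G_1|>z,\\ (1-\epsilon)/\epsilon,&|G_1|\le z,\end{cases}$$
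where $G_1,G_2$ are independent standard normals. As $\epsilon\downarrow0$, the limiting coverage tends to
$$\Pr(|G_1|\le z,\ |G_2|\le z)=(1-\alpha)^2 .$$
Thus the interval undercovers for a small fixed $\epsilon$.

For a single design that does not depend on the horizon, run successive copies of this experiment with lengths $2n_i$, where $\sum_{l<i}n_l=o(\sqrt{n_i})$. The increments are bounded, so earlier copies are negligible. The same limit then holds along the endpoints of the copies.

### C.2 Proof of Proposition 3.1

Write $b=b_T$ and $m=3M/\epsilon$. Multiply $\xi_j$ and $s_j$ by the $\mathcal F_{j-1}$-measurable indicator $\mathbf 1\{A_j\le2b\}$. With probability tending to one, this changes nothing up to time $T$. We may therefore assume $A_T\le2b$.

Fix $u\in\mathbb R$, and put $\gamma=u/\sqrt b$ and $H_t=\exp(i\gamma U_t+\gamma^2A_t/2)$. Taylor's theorem gives
$$\big|E_{j-1}e^{i\gamma\xi_j}-e^{-\gamma^2\sigma_j^2/2}\big|\le(|\gamma|^3m+\gamma^4m^2)\,\sigma_j^2 .$$
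Since $e^{\gamma^2A_j/2}\le e^{u^2}$, summing the expected increments of $H$ yields
$$|EH_T-1|\le2b\,e^{u^2}(|\gamma|^3m+\gamma^4m^2)\to0 .$$
As $A_T/b\to1$ in probability, bounded convergence gives $Ee^{iuU_T/\sqrt b}\to e^{-u^2/2}$. Hence $U_T/\sqrt b\Rightarrow N(0,1)$.

Next let $s_j'=s_j\sigma_j^2/v_j$, with $s_j'=0$ when $v_j=0$. Then $0\le s_j'\le s_j\le m^2$ and $E_{j-1}s_j'=\sigma_j^2$. By orthogonality of martingale increments,
$$E\Big(\sum_{j\le T}s_j'-A_T\Big)^2\le m^2\,EA_T\le2m^2b .$$
It follows that $\Pr(S_T\ge(1-\delta)b)\to1$ for each $\delta\in(0,1)$. The lower limit of the coverage is thus at least $\Pr(|N(0,1)|\le z\sqrt{1-\delta})$. Letting $\delta\downarrow0$ completes the proof. ∎
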